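# Sharp Tail Zones for Adaptive Sum of Powered Score Tests in High-dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive sum of powered score (aSPU) test of Wu, Xu and Pan (2019) is calibrated by a weak limit theorem but is used at very small significance levels. We strengthen that limit to a joint tail approximation with vanishing relative error. We assume that the $p$ coordinates have well-conditioned covariances and summable cumulants, that the statistics are standardized by their null moments, and that $\log p$ and the squared thresholds grow more slowly than a fixed power of an effective sample size. Let $g$ be the largest power used. The power sums have normal tails at $x\ge0$ when $(1+x)^{\max(3,g-1)}=o(\sqrt p)$. They are independent, in relative terms, of the event that the maximum exceeds $u$ when also $(1+x)u^g=o(\sqrt p)$. The first zone has the optimal order in $p$. So does the second for even $g$, and we give the formula that replaces independence at its boundary. For $g\ge4$ and $\alpha\to0$, the test with a corrected maximum component has size $\alpha\{1+o(1)\}$ if $\log(1/\alpha)\ll p^{1/(g-1)}$, and size $\alpha^{o(1)}$ if $\log(1/\alpha)\gg p^{1/(g-1)}$. With nuisance parameters, the results hold conditionally on the response and covariates, under a null of conditional independence and with linear confounding. They also cover the U-statistic version of the test.

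*Key words and phrases:* Adaptive tests, Asymptotic independence, Cumulants, Generalized linear models, Moderate deviations

## 1. Introduction

A genetic study often asks whether any marker in a large set is associated with a trait. In a generalized linear model (GLM), this is a hypothesis about a high-dimensional coefficient vector. Quadratic score tests (Goeman et al., 2006; Guo and Chen, 2016) suit dense effects, and maximum tests suit sparse ones. The aSPU test (Pan et al., 2014; Xu et al., 2016) combines several powers of the scores with their maximum. For GLMs, Wu, Xu and Pan (2019), hereafter WXP, showed that the power sums are jointly normal in the limit and independent of the Gumbel-distributed maximum.

Such a theorem controls the absolute error of a p-value. When many marker sets are tested, the level $\alpha$ is tiny and the relative error is what matters. The pathway analysis in WXP, for example, reports p-values below $10^{-8}$. High powers are delicate at these levels, because one moderately large score can dominate a power sum.

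In this paper we determine the order of the range in which the joint approximation has vanishing relative error. We work under a cumulant condition that holds for exponentially mixing coordinates with sub-exponential tails. Under this condition and a sample-size restriction, we prove tail versions of all three assertions of WXP's main theorem. We then show how normality and independence fail. These failures occur in every model of the class, provided the sample is large enough to reach the relevant thresholds.

Even at fixed levels, the result extends WXP's in several ways. It needs no vanishing third moments and allows $p$ to be exponential in a power of the effective sample size, in place of $p=o(n^2)$. It also allows many nuisance parameters and linear confounding of all coordinates. The two sets of assumptions are not nested; see Remark 3.

Section 2 reviews earlier work. Section 3 states the results, first without and then with nuisance parameters. Section 4 gives a numerical bound, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

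## 2. Some Existing Results

Let $(Y_i,Z_i,X_i)$, $1\le i\le n$, be i.i.d., with $q$ covariates $Z_i$ and $p$ variables of interest $X_i$. The response follows a GLM with canonical link and linear predictor $X_i\beta+Z_i\vartheta$. To test $H_0:\beta=\beta_0$, let $\hat\mu_{0i}$ be the fitted null means and put
$$U_j=n^{-1}\sum_{i}(Y_i-\hat\mu_{0i})X_{ij},\qquad L(\gamma)=\sum_jU_j^\gamma .$$
Let $L(\infty)$ be the largest squared standardized score. We fix a finite set $\Gamma$ of positive integers containing $1$ and $2$, and write $g=\max\Gamma$.

Theorem 1 of WXP gives the weak limit of these statistics without nuisance parameters. It assumes exponentially mixing sub-Gaussian scores with vanishing third moments, and $\log p=o(n^{1/4})$. Their Theorem 2 allows a nuisance parameter of fixed dimension when $p=o(n^2)$ and only a few coordinates are confounded.

Wu et al. (2020) treated high-dimensional nuisance parameters by penalization. He et al. (2021) and Zhang et al. (2025) replaced the power sums by U-statistics. Feng et al. (2024) studied the independence of quadratic sums and maxima. Shu and Zhu (2026) obtained a joint bootstrap for U-statistics of growing order and a maximum under strong dependence. These results control absolute errors.

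Relative errors are known for the separate components. Chernozhukov and Chetverikov (2026) treat maxima and rectangles under much weaker dependence assumptions than ours. For one power sum of independent variables, the change from a normal tail to a tail driven by one large term goes back to Nagaev (1969). Schulte and Thäle (2016) prove moderate deviations in a fixed Wiener chaos. Yang and Xue (2026) combine approximate p-values under high-level conditions on their relative accuracy and joint extremes. We know of no published relative-error theorem for the joint law of higher power sums and the maximum.

**Remark 1.** We use the method of cumulants (Saulis and Statulevičius, 1991; Döring et al., 2022; see Méliot and Nikeghbali, 2022, for a multivariate version). We also use band-limited test functions as in classical local limit theorems (Breiman, 1968), and the Poisson argument of Berman (1964) and Cai et al. (2014). Conditioning on $(Y,Z)$ is borrowed from Candès et al. (2018). The key estimate here is Lemma 1, a bound on mixed cumulants that keeps the two thresholds on separate scales.

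## 3. New Results

We write $\bar\Phi=1-\Phi$ for the standard normal tail and $|z|$ for the largest modulus of the entries of $z$. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that the ratio stays between positive constants. Inequalities between vectors are coordinatewise.

### 3.1 Testing Without Nuisance Parameters

Let $V_1,\dots,V_n$ be independent centered vectors in $\mathbb R^p$. Let the constants $a_i$ satisfy $\sum_ia_i^2=1$ and $\max_i|a_i|\le\rho=N^{-1/2}$. We call $N$ the effective sample size. Define
$$W=\sum_ia_iV_i,\quad \Sigma=(\sigma_{jk})=\operatorname{cov}(W),\quad M=\max_j\frac{|W_j|}{\sqrt{\sigma_{jj}}},\quad Q_\gamma=\sum_jW_j^\gamma .$$
Without nuisance parameters, take $V_i=(Y_i-\mu_{0i})X_i$, with $\mu_{0i}$ the null mean, and $a_i=n^{-1/2}$. Then $N=n$, $Q_\gamma=n^{\gamma/2}L(\gamma)$ and $M^2=L(\infty)$.

Every result also holds if all the $Q_\gamma$ are replaced by the U-statistics of He et al. (2021),
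$$Q_\gamma=\sum_j\ \sum_{i_1,\dots,i_\gamma\ \mathrm{distinct}}\ \prod_{t=1}^\gamma a_{i_t}V_{i_tj}.\tag{3.1}$$

We impose two conditions, with fixed constants $K\ge1$ and $b\ge2$.

**C1.** $\lambda_{\min}\{\operatorname{cov}(V_i)\}\ge1/K$ for every $i$.

**C2.** For all $i,j$ and $k\ge2$, $\ \sum_{j_2,\dots,j_k}|\operatorname{cum}(V_{ij},V_{ij_2},\dots,V_{ij_k})|\le K^k(k!)^b$.

Put $\nu=1/(2b-1)$ and $g_*=\max(3,g-1)$. Limits are taken along arbitrary sequences of models with $p,N\to\infty$, so the conclusions are uniform over the class.

**PROPOSITION 1.** *Suppose $E\exp(|V_{ij}|/K_0)\le2$ for all $i,j$. If each sequence $(V_{ij})_j$ has strong mixing coefficients at most $K_0\delta_0^h$ at lag $h$, where $\delta_0<1$, then C2 holds with $b=3$. If each has a dependency graph of uniformly bounded degree, then C2 holds with $b=2$.*

Let $\mu(\gamma)$ and $\sigma^2(\gamma)$ be the mean and variance of $Q_\gamma$. Put $T_\gamma=\{Q_\gamma-\mu(\gamma)\}/\sigma(\gamma)$, and let $R$ be the correlation matrix of $(T_\gamma)_{\gamma\in\Gamma}$.

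**PROPOSITION 2.** *Under C1 and C2, all eigenvalues of $\operatorname{cov}\{(Q_\gamma)_{\gamma\in\Gamma}\}$ are of exact order $p$. For (3.1), $\mu(\gamma)=0$ and $R=I$.*

A *standardized system* is a vector $T\in\mathbb R^d$ of linear combinations of the $T_\gamma$ with $\operatorname{cov}(T)=I_d$. Examples are a single $T_\gamma$ and the vector $R^{-1/2}(T_\gamma)_{\gamma\in\Gamma}$.

**THEOREM 1.** *Assume C1 and C2, and let $T$ be a standardized system. Let the entries of $x\in\mathbb R^d$ be bounded below by a fixed constant, and let $u\ge0$. Put $\bar x=1+|x|$ and $\lambda=2p\bar\Phi(u)$.*

*(i) If $\bar x^2=o(N^\nu)$ and $\bar x^{g_*}=o(\sqrt p)$, then $\Pr(T>x)\sim\prod_h\bar\Phi(x_h)$.*

*(ii) If $u^2+\log p=o(N^\nu)$, then $\Pr(M>u)\sim1-e^{-\lambda}$.*

*(iii) If the conditions of (i) and (ii) hold and $\bar xu^g=o(\sqrt p)$, then*
$$\Pr(T>x,\ M>u)\sim(1-e^{-\lambda})\prod_{h=1}^d\bar\Phi(x_h).$$

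Fixing $x$ and $y$ and taking $u^2=2\log p-\log\log p+y$ gives $\lambda\to\pi^{-1/2}e^{-y/2}$. This recovers the normal limit, the Gumbel limit and their independence. The next theorem shows why the restrictions involving $\sqrt p$ are needed.

**THEOREM 2.** *Assume C1 and C2, and let $x\ge0$ be a scalar.*

*(i) If $x^{g-1}\ge\sqrt p$ and $(x\sqrt p)^{2/g}=o(N^\nu)$, then*
$$-\log\Pr(T_g>x)\asymp(x\sqrt p)^{2/g}.$$
*In particular, $\Pr(T_g>x)/\bar\Phi(x)\to\infty$ if also $x^{g-1}/\sqrt p\to\infty$.*

*(ii) If $x^3\asymp\sqrt p$ and $x^2=o(N^\nu)$, then $\liminf\Pr(T_2>x)/\bar\Phi(x)>1$.*

*(iii) Let $g$ be even. Suppose that $(1+x)^{g_*}+(1+x)u^{g-1}=o(\sqrt p)$, $u^2/\log p\to\infty$ and $x^2+u^2=o(N^{1/(2b)})$. Then*
$$\Pr(T_g>x,\ M>u)\sim2\bar\Phi(u)\sum_{j=1}^p\bar\Phi\Big(x-\frac{c_ju^g}{\sigma(g)}\Big),\qquad c_j=\sum_k\frac{\sigma_{jk}^g}{\sigma_{jj}^{g/2}} .\tag{3.2}$$
*In this range, the left side is asymptotic to $\Pr(T_g>x)\Pr(M>u)$ if and only if $(1+x)u^g=o(\sqrt p)$.*

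**Remark 2.** For even $g\ge4$, large enough $N$ and $u\asymp x$, independence ends at $x\asymp p^{1/(2g+2)}$. This is earlier than normality, which ends at $x\asymp p^{1/(2g-2)}$.

When $b=2$, the exponent $\nu=1/3$ is also optimal. Take i.i.d. centered standard exponential entries, $a_i=n^{-1/2}$ and $u=cn^{1/6}$. Cramér's theorem (Petrov, 1975, Chapter VIII) gives $\Pr(|W_j|>u)/\{2\bar\Phi(u)\}\to\cosh(c^3/3)$, so Theorem 1(ii) fails.

### 3.2 Testing With Nuisance Parameters

We now test $H_0:\beta=0$. Let $\hat\epsilon=Y-\hat\mu_0$ be the residual vector of the null maximum likelihood fit, and set
$$a_i=\hat\epsilon_i/\|\hat\epsilon\|_2,\qquad V_i=X_i-E(X_i\mid Z_i).$$
Here $\mu(\gamma)$, $\sigma(\gamma)$, $R$ and $\Sigma$ are computed conditionally on $(Y,Z)$.

**C3.** Under $H_0$, $Y_i$ and $X_i$ are independent given $Z_i$. The conditional law of $V_i$ given $Z_i$ satisfies C1 and C2 almost surely, with nonrandom $K$ and $b$.

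**C4.** $E(X_i\mid Z_i)=Z_i\Theta$ for some $q\times p$ matrix $\Theta$.

For a nonrandom sequence $N\to\infty$, let $\mathcal A_n$ be the observable event that the null fit exists and $\|\hat\epsilon\|_2^2\ge N\max_i\hat\epsilon_i^2>0$.

**THEOREM 3.** *Under $H_0$ and C3, Theorems 1 and 2 hold conditionally on $(Y,Z)$, uniformly on $\mathcal A_n$. If C4 also holds, then $W=nU/\|\hat\epsilon\|_2$. The power-sum versions of $T_\gamma$ and $M^2$ are then exactly the conditionally standardized $L(\gamma)$ and $L(\infty)$.*

No further condition on $q$ or on the rate of convergence of $\hat\vartheta$ is needed. In logistic regression with fixed $q$, bounded covariates and a consistent fit, $\Pr(\mathcal A_n)\to1$ with $N=cn$. In a Gaussian linear model with $q\le(1-c)n$, this holds with $N=c'n/\log n$.

**Remark 3.** Conditioning matters because the scores share the factor $\epsilon_i=Y_i-\mu_{0i}$. If $X_i\sim N(0,I)$ is independent of a bounded $\epsilon_i$, then $\operatorname{cov}(\epsilon_i^2X_{ij}^2,\epsilon_i^2X_{ik}^2)=\operatorname{var}(\epsilon_i^2)$ for all $j\ne k$. Unless $\epsilon_i^2$ is constant, the scores violate WXP's mixing condition, whereas C3 holds.

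On the other hand, WXP standardize unconditionally, allow $\beta_0\ne0$ with nuisance parameters, and permit a few nonlinearly confounded coordinates. Without nuisance parameters their range is $\log p=o(n^{1/4})$, given vanishing third moments. Ours is $o(n^{1/5})$ under mixing and $o(n^{1/3})$ under local dependence.

We next consider the aSPU p-value of WXP. Let $G\sim N(0,R)$.

**Step 1.** Evaluate the tail of $\max_{\gamma\text{ odd}}|G_\gamma|$ at $\max_{\gamma\text{ odd}}|T_\gamma|$ to get $p_O$. Evaluate the tail of $\max_{\gamma\text{ even}}G_\gamma$ at $\max_{\gamma\text{ even}}T_\gamma$ to get $p_E$.

**Step 2.** Compute $p_\infty=1-\exp\{-pe^{-M^2/2}/\sqrt{\pi\log p}\}$.

**Step 3.** Put $p_{\rm aSPU}=1-\{1-\min(p_O,p_E,p_\infty)\}^3$.

Let $p^*_{\rm aSPU}$ be the result when Step 2 uses $1-\exp\{-2p\bar\Phi(M)\}$ instead.

**THEOREM 4.** *Assume C1 and C2, or work conditionally on $(Y,Z)\in\mathcal A_n$ under $H_0$ and C3. Let $\alpha\to0$ and $\ell=\log(1/\alpha)$, and suppose that $\ell+\log p=o(N^\nu)$.*

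*(i) If $\ell=o(p^{1/g_*})$, then $\Pr(p^*_{\rm aSPU}<\alpha)\sim\alpha$, and*
$$\frac{\Pr(p_{\rm aSPU}<\alpha)}{\alpha}=\frac23+\frac13\Big(1+\frac{\ell}{\log p}\Big)^{-1/2}+o(1).$$

*(ii) If $\ell/p^{1/(g-1)}\to\infty$, then both rejection probabilities equal $\alpha^{o(1)}$.*

*(iii) For the U-statistics (3.1), part (i) remains true when $\sigma_{jj}$ and $\sigma^2(\gamma)$ are replaced by*
$$\hat\sigma_{jj}=\sum_ia_i^2V_{ij}^2,\qquad\hat\sigma^2(\gamma)=\gamma!\sum_{i_1,\dots,i_\gamma\ \mathrm{distinct}}a_{i_1}^2\cdots a_{i_\gamma}^2\Big(\sum_j\prod_tV_{i_tj}\Big)^2,$$
*provided that $\ell+\log p=o(N^{1/(4gb+3)})$.*

The test in (iii) is fully data-driven when the $V_i$ are observed, for example when $E(X_i\mid Z_i)=0$. With nuisance parameters, suppose that we reject only on $\mathcal A_n$ and that $\Pr(\mathcal A_n)\to1$. Then the size statements also hold unconditionally.

## 4. Numerical Results

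The inflation in Theorem 4(ii) is visible in a direct calculation. Take $p=2000$ and $\Gamma=\{1,\dots,6\}$, as in WXP's simulations. Let $X_i\sim N(0,I)$ be independent of $(Y_i,Z_i)$. Then $W\sim N(0,I)$ given $(Y,Z)$, for any $n$, and $\sigma^2(6)=10170p$.

The event $T_6>x$ occurs if some $W_j^6$ exceeds $(x+1)\sigma(6)+15$ and the remaining centered terms sum to at least $-\sigma(6)$. By Cantelli's inequality the latter has probability at least $1/2$. Bonferroni's inequality then gives
$$\Pr(T_6>x)\ge\frac{\omega-\omega^2}2,\qquad\omega=2p\,\bar\Phi\big[\{(x+1)\sigma(6)+15\}^{1/6}\big].$$
Both tests reject whenever $9\bar\Phi(T_6)<\alpha$. This yields the following bounds.

| Nominal level | $x$ | Actual size is at least | Inflation is at least |
|---|---|---|---|
| $2.5\times10^{-6}$ | 5.01 | $4.0\times10^{-5}$ | 16 |
| $5\times10^{-8}$ | 5.72 | $2.2\times10^{-5}$ | 440 |

## 5. Discussion

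Under our conditions, the largest power in $\Gamma$ determines how small an analytic aSPU p-value can be trusted. For the default $g=6$, the critical order of $\log(1/\alpha)$ is $p^{1/5}$, and a larger sample does not move it. The set $\Gamma$ should therefore be chosen with the significance level in mind.

We have identified the order of the normal zone but not the constant at its boundary. The exponent $\nu$ is shown to be optimal only for $b=2$. Estimated standardizations are covered only for the U-statistics, and in a smaller range. Strongly dependent coordinates and growing powers are not treated.

## Supplementary Material: Proofs

Constants $c,C>0$ depend only on the fixed constants in the statement at hand. We pass to subsequences freely.

### S1. Cumulant bounds

We use the formula of Leonov and Shiryaev (1959). A joint cumulant of several products is a sum over those partitions of the factors that connect all the products. Each partition contributes the product of the cumulants of its blocks. A *pairing* is a partition into blocks of size two. We also use
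$$\sum_\pi|\pi|!\prod_{I\in\pi}|I|!=2^{k-1}k!,\tag{S.1}$$
where $\pi$ runs over the partitions of $k$ elements. Both sides count ordered collections of nonempty lists.

**Proof of Proposition 1.** By Hölder's inequality, a product of $r$ entries has $L^4$ norm at most $C^rr!$. The moment-cumulant formula and (S.1) therefore bound each cumulant of order $k$ by $C^kk!$.

In the mixing case, sort the indices and let $h$ be their largest gap. If $h\ge1$, make the variables on the two sides of the gap independent, which makes the cumulant zero. Davydov's (1968) inequality states that $|\operatorname{cov}(F,F')|\le8a^{1/2}\|F\|_4\|F'\|_4$, where $a$ is the mixing coefficient. Hence each moment of order $r$ changes by at most $C^rr!\delta_0^{h/2}$. Telescoping in the moment-cumulant formula bounds the cumulant by $C^kk!\delta_0^{h/2}$.

With the first index fixed, at most $k!(h+1)^{k-1}$ tuples have largest gap $h$. Since $\sum_h(h+1)^{k-1}\delta_0^{h/2}\le C^kk!$, we obtain $b=3$.

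For a dependency graph of degree at most $D$, only connected tuples contribute. Counting spanning trees shows that there are at most $k^{k-2}(D+1)^{k-1}\le C^kk!$ of them, so $b=2$. ∎

**LEMMA 1.** *Let $v=k+l\ge2$ and $H\ge\max(k,1)$, and suppose that $\delta=\rho\max(H,v)^{b-1/2}\le1$. Any joint cumulant of $k$ of the $Q_\gamma$ and $l$ of the $W_j$, with repetitions allowed, satisfies*
$$\frac{|\operatorname{cum}|}{k!\,l!}\le C^v\,p^{1(l=0)}\,H^{1+(g-2)k/2-l/2}.$$
*The partitions other than pairings contribute at most $\delta$ times this bound.*

*Proof.* Represent $Q_\gamma$ by a vertex with $\gamma$ slots and $W_j$ by a vertex with one slot. The number $m$ of slots satisfies $v\le m\le gk+l$. The slots of a vertex share a label $j$, which is summed for $Q_\gamma$ and fixed for $W_j$.

Expand each slot as $\sum_ia_iV_{ij}$ and apply the Leonov–Shiryaev formula. A block vanishes unless it has at least two slots and all of them carry the same $i$. Take absolute values and drop the distinctness restrictions in (3.1). A block of size $r$ then has weight at most $\sum_i|a_i|^r|\operatorname{cum}(V_{ij_1},\dots,V_{ij_r})|$. With any one label fixed, its sum over the other labels is at most
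$$\omega_r=K^r(r!)^b\rho^{r-2}.$$

Choose a root vertex, with a fixed label if $l\ge1$. Order the blocks so that each meets the root or a vertex met earlier. Summing the labels in reverse order bounds the contribution of a connected partition by $p^{1(l=0)}\prod_I\omega_{|I|}$.

Consider the partitions with $t$ blocks, and put $f=m-2t\ge0$. Pairings correspond to $f=0$. Since $r!\le2m^{r-2}$ for $2\le r\le m$, the sum of $\prod_I\omega_{|I|}$ over these partitions is at most
$$\frac{m!}{t!}\sum_{\substack{r_1+\dots+r_t=m\\ r_h\ge2}}\ \prod_h\frac{\omega_{r_h}}{r_h!}\le C^mm^{m-t}(\rho m^{b-1})^f\le C^vv^{(m+f)/2}(\rho v^{b-1})^f .$$
Let $S=\max(H,v)$. We have $\rho v^{b-1}\le\delta S^{-1/2}$ and $k!l!\ge\{v/(2e)\}^v$. After division by $k!l!$, the bound is at most
$$C^v\delta^f\,v^{(m+f)/2-v+1}S^{-f/2}.$$

Connectedness forces $(m+f)/2=m-t\ge v-1$, so the exponent of $v$ is nonnegative. If $v\le H$, the last two factors are therefore at most $H^{m/2-v+1}$. If $v>H$, they equal $v^{m/2-v+1}$. Because $m/2-v+1\le gH$, this is at most
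$$H^{m/2-v+1}(v/H)^{gH}\le e^{gv}H^{m/2-v+1}.$$
Finally, $m/2-v+1\le1+(g-2)k/2-l/2$. Summing over the at most $m$ values of $t$ proves both claims. ∎

We will need the values of pairings of fixed order. For the power sums, they equal their values for $N(0,\Sigma)$. For (3.1), a pair inside one vertex contributes zero. In the other pairings, dropping distinctness adds terms in which two pairs meeting at a vertex carry the same $i$. Merge those two pairs into one block. Its label sums are $O(\sum_ia_i^4)=O(\rho^2)$, so the added terms total $O(\rho^2p^{1(l=0)})$.

**Proof of Proposition 2.** Lemma 1 gives the upper bound and shows that non-pairings contribute $O(p\rho)$.

For (3.1), independence and centering give zero means and zero correlations. The variances are $\gamma!\sum_{j,k}\sigma_{jk}^\gamma+O(p\rho)$. The Schur product theorem and C1 give
$$\sum_{j,k}\sigma_{jk}^\gamma\ge pK^{-\gamma}.\tag{S.2}$$

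For the power sums, it remains to bound $\operatorname{var}\{\sum_jP(G_j)\}$ from below. Here $G\sim N(0,\Sigma)$, and $P$ is a polynomial of degree at most $g$ with no constant term and a unit coefficient vector. Write $G=G'+K^{-1/2}G''$, with $G''$ standard normal and independent of $G'$. The variance is at least $\sum_jE\operatorname{var}\{P(G_j)\mid G'_j\}$. Each summand is a positive continuous function of the coefficients and of $\operatorname{var}(G'_j)$, which range over a compact set. The sum is thus at least $cp$. ∎

For a random vector $\xi$ and an even integer $s$, define the truncated cumulant series
$$\Psi_s(z)=\sum_{k=1}^s\frac{\operatorname{cum}_k(z\cdot\xi)}{k!},\qquad z\text{ complex}.$$
Call a linear combination of the $W_j$ *admissible* if it has unit variance and the absolute sum of its coefficients is bounded by a fixed constant.

**LEMMA 2.** *Let $\xi=(T,B)$, where $T$ is a standardized system and $B$ is a vector of fixed length with admissible entries. Either part may be absent. Let $s\to\infty$ and $\delta=\rho s^{b-1/2}\to0$. There is a constant $\varepsilon_0\in(0,1)$ such that, for $|z|\le\varepsilon_0\sqrt p\,s^{1-g/2}$ and $|w|\le\sqrt s$,*
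$$\Psi_s(z,w)=\frac{z\cdot z}2+\frac{w^\top\operatorname{cov}(B)w}2+\frac{\operatorname{cum}_3(z\cdot T)}6+D(z,w)+O\Big\{\delta+\frac{|z|^4+|z|^2(1+|w|)^{2g-2}}p\Big\}.$$
*Here $|\operatorname{cum}_3(z\cdot T)|\le C|z|^3/\sqrt p$ and $|D(z,w)|\le C|z|(1+|w|)^g/\sqrt p$. If $T=T_g$ and $B$ is scalar, then $D(z,w)=zD(w)$, where*
$$D(w)=\frac{c_Bw^g}{\sigma(g)}+O\Big\{\frac{(1+|w|)^{g-1}+\delta(1+|w|)^g}{\sqrt p}\Big\},\qquad c_B=\sum_k\operatorname{cov}(W_k,B)^g.\tag{S.3}$$
*Moreover, put $\Lambda=\max\{1,s^{(g-1)/2}/(\varepsilon_0\sqrt p)\}$. There is a constant $A$, independent of $s$, such that $|\Psi_s(z/\Lambda,w)|\le As$ for $|z|,|w|\le\sqrt s$.*

*Proof.* By Proposition 2, the coefficients of the $Q_\gamma$ in $z\cdot T$ are $O(|z|/\sqrt p)$. Group the terms of $\Psi_s$ by their degrees $k$ in $z$ and $l$ in $w$.

For $k=0$ and $l\ge3$, C2 gives the bound $\sum_{l=3}^s(C|w|)^l(l!)^{b-1}\rho^{l-2}$. Since $l!\le6s^{l-3}$ and $b\ge2$, this is $O(\rho|w|^3)=O(\delta)$.

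For $l=0$, Lemma 1 with $H=k$ bounds the term of degree $k$ by $p(C|z|k^{g/2-1}/\sqrt p)^k$. For small $\varepsilon_0$, the sum over $k\ge4$ is at most $C(|z|^4/p)\sum_kk^{2g-4}2^{-k}$.

For $k,l\ge1$, take $H=k+C_1|w|^2=O(s)$, with $C_1$ large enough that the sum over $l$ is geometric with ratio at most $1/2$. For each $k$, that sum is at most
$$H\big(C|z|H^{g/2-1}/\sqrt p\big)^k .$$
The case $k=1$ defines $D$ and gives its bound. For $k\ge2$ and small $\varepsilon_0$, the bound is at most $C2^{-k}k^{g-1}|z|^2(1+|w|)^{2g-2}/p$, which is summable.

For (S.3), connected pairings with $k=1$ exist only when $l\le g$. Those with $l<g$ give the first error term. The $g!$ pairings with $l=g$ give the main term, up to $O(\rho^2|w|^g/\sqrt p)$. Non-pairings carry the extra factor $O(\delta)$.

The last assertion follows by inserting $|z/\Lambda|\le\min(\sqrt s,\varepsilon_0\sqrt p\,s^{1-g/2})$ into the expansion. ∎

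### S2. From cumulants to tail probabilities

**LEMMA 3.** *Let $\xi\in\mathbb R^d$ have all moments, and suppose that $|\Psi_s(z)|\le As$ for $|z|\le\sqrt s$. Put $\Omega=\{|\xi|\le e^{A+2}\sqrt s\}$ and $\eta=e^{-A-4}/d$. Then $\Pr(\Omega^c)\le de^{-2s}$, and*
$$\mathcal M(z):=E(e^{z\cdot\xi}1_\Omega)=e^{\Psi_s(z)}+O(e^{-s})\qquad\text{for }|z|\le\eta\sqrt s .$$

*Proof.* Let $P_m$ be the homogeneous part of degree $m$ of $e^{\Psi_s}$. For $m\le s$ it equals $E(z\cdot\xi)^m/m!$. For all $m$, Cauchy's estimate gives $|P_m(z)|\le e^{As}(|z|/\sqrt s)^m$.

Taking $m=s$ gives $E\xi_h^s\le(e^A\sqrt s)^s$. Thus $F=|\xi|/(e^{A+2}\sqrt s)$ satisfies $EF^s\le de^{-2s}$, which proves the first claim.

For $|z|\le\eta\sqrt s$ we have $|z\cdot\xi|\le e^{-2}sF$ and $\sum_{m>s}|P_m(z)|\le e^{-s}$. On $\Omega$, the terms of degree above $s$ in $e^{z\cdot\xi}$ total at most $\sum_{m>s}(e^{-2}s)^m/m!\le e^{-s}$. On $\Omega^c$, the terms of degree at most $s$ total at most $e^sF^s$, whose mean is at most $de^{-s}$. Adding these three errors proves the lemma. ∎

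**LEMMA 4.** *Consider a sequence of vectors satisfying Lemma 3 with fixed $A$ and $d$. Let $y_h\ge-C$ and $\theta_h=1+|y_h|$, and suppose that $s/|\theta|^2\to\infty$. Put $\mathcal E(z)=\Psi_s(z)-z\cdot z/2$. Assume that $\nabla\mathcal E(\theta)\to0$. Assume also that, for each fixed $L$, the second derivatives of $\mathcal E$ tend to zero uniformly on the polydisc $\{|z_h|\le L\theta_h\text{ for all }h\}$. Then*
$$\Pr(\xi>y)\sim e^{\mathcal E(\theta)}\prod_h\bar\Phi(y_h).$$

By Cauchy's estimates, the derivative conditions hold if $\mathcal E\to0$ uniformly on each of these polydiscs.

*Proof.* Since $\mathcal E(0)=0$, the assumptions give $\mathcal E(\theta)=o(|\theta|^2)$. Write $\circ$ for the coordinatewise product, and define
$$I(f)=E\big[e^{\theta\cdot\xi}f\{\theta\circ(\xi-y)\}1_\Omega\big].$$
Let $I_0(f)$ be the same expression for a standard normal vector, without $1_\Omega$. With $J=e^{\theta\cdot\theta/2}/\prod_h\theta_h$ and $\phi$ the normal density,
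$$I_0(f)=J\int f(v)\prod_h\phi(v_h/\theta_h+y_h-\theta_h)\,dv.\tag{S.4}$$

First let $f$ be continuous and integrable, with Fourier transform supported in $[-L,L]^d$. Apply Fourier inversion and Lemma 3, and substitute $\tau=\theta\circ t$ for the frequency $t$. This gives
$$|e^{-\mathcal E(\theta)}I(f)-I_0(f)|\le C_fJ\int_{|\tau_h|\le L\theta_h}e^{-\tau\cdot\tau/2}\big|e^{\mathcal E(\theta+i\tau)-\mathcal E(\theta)}-1\big|\,d\tau+o(J).$$
By Taylor's formula, the integrand tends to zero pointwise and is eventually at most $2e^{-\tau\cdot\tau/4}$. The right side is therefore $o(J)$.

Now let $f_0(v)=e^{-\sum_hv_h}1(v>0)$. For each $\varepsilon>0$ there are functions $f_\pm$ of the above kind with $f_-\le f_0\le f_+$ and $\int(f_+-f_-)<\varepsilon$. To construct them, set
$$\chi(v)=\prod_h\Big\{\frac{\sin^2v_h}{v_h^2}+\frac{\sin^2(v_h+1)}{(v_h+1)^2}\Big\}\ge c\prod_h(1+v_h^2)^{-1}.$$
The function $f_0/\chi$ is bounded, is continuous almost everywhere, and vanishes at infinity. Sandwich it between continuous functions that vanish at infinity and are close in $L^1(\chi\,dv)$. Approximate these uniformly by Schwartz functions with compactly supported Fourier transforms. Then add or subtract a small constant and multiply by $\chi$.

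By (S.4), $I_0(f_+-f_-)\le\varepsilon J$. Also $I_0(f_0)\ge cJ$, because $\theta_h-y_h$ is bounded. Hence $I(f_0)\sim e^{\mathcal E(\theta)}I_0(f_0)$.

Multiplying by $e^{-\theta\cdot y}$ turns $I(f_0)$ into $\Pr(\xi>y,\Omega)$ and $I_0(f_0)$ into $\prod_h\bar\Phi(y_h)$. The probability $\Pr(\Omega^c)$ is negligible because $s/|\theta|^2\to\infty$. ∎

### S3. Proof of Theorem 1

Put $\pi_0=\prod_h\bar\Phi(x_h)$. For (i), choose an even $s$ with $\bar x^2=o(s)$, $s=o(N^\nu)$ and $s^{g-1}=o(p)$. Then $\Lambda=1$ in Lemma 2, and $\mathcal E\to0$ on the polydiscs because $\bar x^3=o(\sqrt p)$. Lemma 4 gives (i).

We prove (iii). The same argument with $T$ absent and $\pi_0=1$ proves (ii), and it then needs no upper bound on $s$ in terms of $p$.

We may assume that $\lambda$ is bounded. Indeed, if $\lambda\to\infty$, compare $u$ with the threshold at which $\lambda$ equals a large constant, and use (i). That threshold is $O(\sqrt{\log p})$, so it meets the conditions. From now on $u^2\ge\log p$.

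Choose $s$ as above, with $u^2=o(s)$ as well. Let $B$ be a vector of fixed length with admissible entries and pairwise correlations $o(u^{-2})$. Every term of $\mathcal E$ in Lemma 2 tends to zero on the polydiscs, since $\bar x^3+\bar xu^g=o(\sqrt p)$. Lemma 4 gives
$$\Pr(T>x,\ B>y)\sim\pi_0\prod_h\bar\Phi(y_h),\qquad0\le y_h\le Cu.\tag{S.5}$$
This holds along every sequence of choices of $B$ and $y$, and hence uniformly.

Let $B_j=W_j/\sqrt{\sigma_{jj}}$ and $r_{jk}=\operatorname{cov}(B_j,B_k)$. Conditions C1 and C2 give $\sum_k|r_{jk}|\le C$, and $|r_{jk}|\le1-c_0$ for $j\ne k$. If $|B_j|$ and $|B_k|$ both exceed $u$, then one of the four standardized sums $\pm B_j\pm B_k$ exceeds
$$u\sqrt{2/(1+|r_{jk}|)}\ \ge\ u':=u\sqrt{2/(2-c_0)}.\tag{S.6}$$
These standardized sums are admissible. Define
$$S_r=\pi_0^{-1}\sum_{J\subset\{1,\dots,p\},\,|J|=r}\Pr(T>x,\ |B_j|>u\text{ for all }j\in J).$$
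By (S.5), $S_1\sim\lambda$.

*Case $u^2\ge4\log p$.* Here $\lambda\to0$. Only $O(p)$ pairs have $|r_{jk}|>1/4$. By (S.5) and (S.6),
$$S_2\le Cp\,\bar\Phi(u')+Cp^2e^{-4u^2/5}=o(\lambda).$$
Bonferroni's inequalities give the result.

*Case $u^2<4\log p$.* Link $j$ and $k$ when $|r_{jk}|>(\log p)^{-2}$. Each index has $O(\log^2p)$ links. Fix $r$. There are $\{1+o(1)\}p^r/r!$ sets $J$ without links. By (S.5), they contribute $\{1+o(1)\}\lambda^r/r!$ to $S_r$.

There are $O\{p^t(\log p)^{2r}\}$ sets with $t<r$ connected components. In such a set, choose a linked pair in one component and a single index in each other component. Apply (S.5) to the standardized sum of the pair and the $t-1$ single coordinates, whose mutual correlations are $O(\log^{-2}p)$. These sets contribute at most
$$C(\log p)^{2r}\lambda^{t-1}p\,\bar\Phi(u')=o(\lambda),$$
because $\bar\Phi(u')/\bar\Phi(u)\le Cp^{-c}$.

Thus $S_r=\lambda^r/r!+o(\lambda)$ for each fixed $r$. Apply Bonferroni's inequalities and then let $r\to\infty$. We obtain $\Pr(T>x,M>u)/\pi_0=1-e^{-\lambda}+o(\lambda)$. Since $\lambda$ is bounded, this proves the claim. ∎

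### S4. Proof of Theorem 2

**(i) Upper bound on the probability.** Take an even $s\sim c(x\sqrt p)^{2/g}$ with $c$ small. Since $(x\sqrt p)^{2/g}\le x^2$, we have $e^{A+2}\Lambda\sqrt s\le x$. Lemmas 2 and 3, applied to $T_g/\Lambda$, give $\Pr(T_g>x)\le e^{-2s}$.

**(i) Lower bound.** By (S.2), some $j$ has $c_j\ge c$. Take $B=B_j$ and $u=C_2(x\sqrt p)^{1/g}$, with $C_2\ge1$ large. Apply Lemmas 2 and 3 to $\xi=(T_g/\Lambda,B)$, with $s$ the smallest even integer satisfying $\eta\sqrt s\ge2u$.

Then $s\asymp u^2=o(N^\nu)$ and $\Lambda\asymp u^{g-1}/\sqrt p$. By (S.3), $D(u)\asymp u^g/\sqrt p$, and $D(u)\ge2x$ if $C_2$ is large enough. In particular $D(u)/\Lambda\asymp u$. The two lemmas give
$$\mathcal M(0,u)\sim e^{u^2/2},\qquad\mathcal M(0,2u)\sim e^{2u^2},\qquad\mathcal M(-1,u)\le Ce^{u^2/2-D(u)/\Lambda}.$$
It follows that
$$E\big[e^{uB}1_\Omega1\{T_g\le D(u)/2\}\big]\le e^{D(u)/(2\Lambda)}\mathcal M(-1,u)=o(e^{u^2/2}).$$
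The Cauchy–Schwarz inequality on the complementary event yields
$$\{1-o(1)\}e^{u^2}\le\Pr\{T_g>D(u)/2\}\,\mathcal M(0,2u).$$
Hence $\Pr(T_g>x)\ge\{1-o(1)\}e^{-u^2}$. The final assertion of (i) follows because $(x\sqrt p)^{2/g}=o(x^2)$ when $x^{g-1}/\sqrt p\to\infty$.

**(ii)** Use Lemma 2 with $g=2$ and $x^2\ll s\ll\min(p,N^\nu)$. On the polydiscs, $\mathcal E(z)=\operatorname{cum}_3(T_2)z^3/6+o(1)$ is bounded. Its first two derivatives therefore tend to zero, since $x\to\infty$. The eight connected pairings give
$$\operatorname{cum}_3(T_2)=\frac{8\operatorname{tr}(\Sigma^3)+O(p\rho)}{\sigma(2)^3}\asymp p^{-1/2}.$$
So $\mathcal E(1+x)$ stays above a positive constant, and Lemma 4 gives the claim.

**(iii)** Choose $s$ with $x^2+u^2\ll s\ll\min(N^{1/(2b)},p^{1/(g-1)})$. Then $\delta u\le\rho s^b\to0$. Let $B$ be admissible, and put $\Delta=c_Bu^g/\sigma(g)$. As $g$ is even, $0\le\Delta\le Cu^g/\sqrt p=o(u)$. We claim that, uniformly in $B$,
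$$\Pr(T_g>x,\ B>u)\sim\bar\Phi(x-\Delta)\bar\Phi(u).\tag{S.7}$$

Suppose first that $x-\Delta$ is bounded below. Apply Lemma 4 to $\xi=(T_g-\Delta,B)$ with $y=(x-\Delta,u)$, so that $\theta_1\le C(1+x)$. The shift adds $-z\Delta$ to $\Psi_s$, which preserves the hypothesis of Lemma 3. By Lemma 2, uniformly on the polydiscs,
$$\mathcal E(z,w)=z\,c_B(w^g-u^g)/\sigma(g)+o(1).$$
The derivatives of the remainder tend to zero by Cauchy's estimates. For the displayed polynomial, the second derivatives on the polydiscs, and the value and gradient at $\theta$, are all $O\{(1+x)u^{g-1}/\sqrt p\}=o(1)$. This proves (S.7) in this case.

If $x-\Delta\to-\infty$, use the same argument with $y_1=-L$ for a lower bound and $\Pr(B>u)\sim\bar\Phi(u)$ for an upper bound. Then let $L\to\infty$.

Summing (S.7) over $B=\pm B_j$ gives the right side of (3.2), which is at least $\bar\Phi(x)\bar\Phi(u)$. The normal hazard rate on $(-\infty,x]$ is at most $1+x$, so
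$$\bar\Phi(x-\Delta)\le\bar\Phi(x)e^{(1+x)\Delta}=\bar\Phi(x)e^{o(u)}.$$
By (S.6), and by (S.7) at $u'$, the pair terms in Bonferroni's inequality total at most $Cp^2\bar\Phi(x)\bar\Phi(u')e^{o(u)}$. This is negligible since $u^2/\log p\to\infty$, and (3.2) follows.

Finally, $c_j\asymp1$ uniformly in $j$, because $g$ is even. For $\Delta\ge0$, the ratio $\bar\Phi(x-\Delta)/\bar\Phi(x)$ tends to one exactly when $(1+x)\Delta\to0$. Theorem 1(i) and (ii) now give the stated equivalence. ∎

### S5. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Given $(Y,Z)$, the weights $a_i$ are constants. By C3, the $V_i$ are independent and centered, and they satisfy C1 and C2. On $\mathcal A_n$ we have $\max_i|a_i|\le N^{-1/2}$. Theorems 1 and 2 therefore apply along every sequence of such conditional laws.

For a canonical link, the likelihood equations read $\sum_i\hat\epsilon_iZ_i=0$. Under C4, this gives $\sum_i\hat\epsilon_iV_i=\sum_i\hat\epsilon_iX_i=nU$. ∎

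**Proof of Theorem 4(i).** Put $\alpha'=1-(1-\alpha)^{1/3}\sim\alpha/3$. The rejection region is the union of the events
$$\{\pm T_\gamma>x_O\}\ (\gamma\text{ odd}),\qquad\{T_\gamma>x_E\}\ (\gamma\text{ even}),\qquad\{M>u\}.$$
Here $x_O$ and $x_E$ are the upper $\alpha'$-quantiles of the Gaussian maxima in Step 1, so $x_O^2\sim x_E^2\sim2\ell$. Also $u^2=O(\ell+\log p)$.

By Proposition 2, the off-diagonal entries of $R$ are bounded away from $\pm1$. The argument of (S.6) and Theorem 1(i) show that any two of the events involving the $T_\gamma$ have joint probability $O(e^{-(1+c)\ell})=o(\alpha)$. The same holds for $G$. Comparing the marginal probabilities by Theorem 1(i), each of the odd and even groups has probability $\alpha'\{1+o(1)\}$.

Choose $u_0\le u$ with $2p\bar\Phi(u_0)=\max(\lambda,1/p)$, which tends to zero. Then $u_0^2=O(\log p)$, so Theorem 1(iii) applies at $u_0$. It shows that each event involving a $T_\gamma$ meets $\{M>u\}$ with probability $o(\alpha)$. By Theorem 1(ii), the size is $2\alpha/3+\lambda+o(\alpha)$, provided that $\lambda=O(\alpha)$.

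For the corrected test, $\lambda=-\log(1-\alpha')\sim\alpha/3$. For the original test, $pe^{-u^2/2}/\sqrt{\pi\log p}\sim\alpha/3$ and $u^2\sim2(\log p+\ell)$. Mills' ratio then gives $\lambda\sim(\alpha/3)(1+\ell/\log p)^{-1/2}$. In both cases $\lambda=O(\alpha)$. ∎

**Proof of Theorem 4(ii).** Both tests reject when $T_g$ exceeds a threshold $x\sim\sqrt{2\ell}$. By Theorem 2(i), this has probability at least $\exp\{-C(\ell p)^{1/g}\}=e^{-o(\ell)}$. ∎

**Proof of Theorem 4(iii).** The estimators are unbiased, because terms of (3.1) with different index sets are uncorrelated.

Fix distinct $i_1,\dots,i_\gamma$, and put $F=\sum_j\prod_tV_{i_tj}$, which has mean zero. The label summation in Lemma 1, together with (S.1), gives
$$|\operatorname{cum}_k(F)|\le pC^k\{(\gamma k)!\}^b\le pC^k(k!)^{gb}.$$
In the moment-cumulant formula for $EF^m$, each contributing partition has at most $m/2$ blocks. By (S.1) again, $\|F\|_m\le C\sqrt p\,m^{gb}$ for even $m$.

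Reveal $V_1,\dots,V_n$ in order. The terms of $\hat\sigma^2(\gamma)$ involving $V_i$ have total weight $O(a_i^2)$. The $i$th martingale difference $d_i$ thus satisfies $\|d_i\|_m\le Ca_i^2p\,m^{2gb}$. Rio's (2009) inequality states that $\|\sum_id_i\|_m^2\le(m-1)\sum_i\|d_i\|_m^2$. Since $\sum_ia_i^4\le\rho^2$,
$$\|\hat\sigma^2(\gamma)/\sigma^2(\gamma)-1\|_m\le C\rho\,m^{2gb+1/2}.$$
The same bound holds for each $\hat\sigma_{jj}/\sigma_{jj}$, because C2 gives $\|V_{ij}\|_m\le Cm^b$.

Take an even $m\sim2(\ell+\log p)$. By Markov's inequality, outside an event of probability at most $(p+g)e^{-m}=o(\alpha)$, all the relative errors are $O(\rho m^{2gb+1/2})=o(1/m)$.

Off that event, the rejection region lies between those obtained by multiplying the thresholds in part (i) by deterministic factors $1\pm o(1/m)$. The squared thresholds are $O(m)$, so each normal tail changes by a factor $1+o(1)$. The proof of (i) applies to both regions. ∎
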